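# The Rank of the Optimal Matrix in Symmetric Toeplitz Matrix Completion Is NP-Hard to Approximate within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the minimum rank of a partially observed symmetric Toeplitz matrix can be estimated. Yan, Guo and Xu showed that $m$ observed diagonals always admit a completion of rank at most $2m$. We prove that, unless P = NP, no efficient estimate is substantially better. For every $\varepsilon>0$, it is NP-hard to distinguish $n\times n$ instances with a positive semidefinite Toeplitz completion of rank at most $n^\varepsilon$ from instances whose Toeplitz completions all have rank at least $n^{1-\varepsilon}$. This holds even if one observed diagonal is $1$ and all other observed diagonals are $0$. The exponent is optimal. The same conclusion follows for Hankel completion, for shortest recurrences with missing data, and for the trigonometric moment problem with missing moments.

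## 1 Introduction

Low-rank Toeplitz and Hankel matrices describe sums of few exponentials. Completing them is a basic step in spectral estimation [2], system identification [5] and forecasting [6]. Write $T(x)=(x_{|i-j|})_{i,j=0}^{n-1}$. Given a set $\Omega\subset\{0,\dots,n-1\}$ of $m$ observed diagonals and their values $d_k$, the symmetric Toeplitz completion problem is

$$
\min_{x\in\mathbb R^n}\ \operatorname{rank}T(x)\qquad\text{s.t.}\qquad x_k=d_k,\quad k\in\Omega. \tag{1}
$$

Many algorithms for (1) need an estimate of the optimal rank. This led Yan, Guo and Xu [13] to prove the upper bound $2m$, and to ask for a lower bound that would give a practical range. For nonzero data, their bound estimates the optimum within a factor $2m$. We ask whether a much narrower range can be computed from the data.

In some cases it can. Consecutive observations are handled by classical realization theory [6, 9], and random observations of incoherent signals are handled by convex relaxation [2]. On the negative side, rank-constrained completion of unstructured positive semidefinite matrices is NP-hard [4]. Rank minimization over an arbitrary linear space of matrices inherits the hardness of the minimum distance problem for codes; see [7]. For that problem, Hair and Sahai [8] recently obtained the optimal hardness factor.

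These hardness results do not cover (1). An instance of (1) can only prescribe whole diagonals, and it cannot impose a linear equation between two unknown entries. The problem is called NP-hard in [13], but we know of no earlier proof of this, or of any hardness of approximation for (1).

We prove that (1) is NP-hard to approximate within $n^{1-\varepsilon}$, and hence within $m^{1-\varepsilon}$. The proof is a deterministic reduction from the theorem of Hair and Sahai. First, we encode sparse codewords as vector-valued functions with few frequencies, subject to linear relations on arithmetic progressions. Then we reduce the number of components to a constant, using the local testability of tensor codes [1, 12]. Next, we replace all linear relations by prescribed zeros of one scalar function, using the symmetrization of Minsky and Papert [10]. Finally, we turn these zeros into observed diagonals. Tensor products amplify the gap along the way, as they do for codes in [3].

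Section 2 fixes notation and collects three tools. Section 3 gives the reduction and the main theorem. Section 4 concludes.

## 2 Preliminaries

**Notation.** The letters $G$ and $H$ denote products of cyclic groups $\mathbb Z_p$ of distinct odd prime orders. We call the factors *coordinates*, and identify $G$ with $\mathbb Z/|G|\mathbb Z$. The *frequencies* of $f:G\to\mathbb C$ are the characters with nonzero coefficient in its Fourier expansion. A *measure* on $G$ is a complex linear combination of point evaluations $\delta_k$.

A *cylinder* is a subset of $G$ obtained by fixing some coordinates. Its *width* is the number of fixed coordinates, and its *modulus* is the product of their primes. It is a residue class to that modulus. For $Z\subset G\setminus\{0\}$, let $\sigma(Z)$ be the least number of frequencies of a function that vanishes on $Z$ but not at $0$.

**Definition 1.** Let $v$ be the optimal value of (1). Let $v_+$ be the optimal value under the additional constraint $T(x)\succeq0$. Let $v_{\mathbb C}$ be the least rank of a complex Toeplitz matrix $(x_{j-i})_{i,j=0}^{n-1}$ with $x_k=x_{-k}=d_k$ for $k\in\Omega$. Thus $v_{\mathbb C}\le v\le v_+$. The input is the partial matrix, so its length is at least $n$.

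**Definition 2.** A *system* on $G$ with $D$ components is a list of *relations* $(a,\Gamma)$, where $a\in\mathbb Z^D$ and $\Gamma$ is a cylinder. A *solution* is a tuple of functions $f_0,\dots,f_{D-1}$ on $G$ such that, for every relation,

$$
\sum_i a_if_i(k)=0\qquad(k\in\Gamma).
$$

Its *size* is the number of characters that are frequencies of at least one $f_i$. The system is

- *$r$-cheap* if it has a solution of size at most $r$ with $f_0\equiv1$;
- *$R$-costly* if every solution with $f_0(0)\ne0$ has size at least $R$;
- *simple* if $\sum_i|a_i|\le3$ in every relation.

Its width is the largest width of its cylinders.

Any system can be made simple. Compute each left-hand side by additions, subtractions and doublings, and introduce a component for every intermediate result, defined by a relation on all of $G$. The number of new components is linear in the bit length of the coefficients. They have no new frequencies, so cheapness and costliness are unchanged.

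Apart from standard facts, we use just one result without proof. It is Theorem 1.6 of the preprint [8], taken over $\mathbb C$.

> Fix $0<\eta<1$. Given an integer matrix with $M_0$ columns and a positive integer $s$, it is NP-hard, under deterministic polynomial-time many-one reductions, to distinguish the following two cases: its kernel contains a nonzero vector with at most $s$ nonzero entries; or every nonzero vector in its kernel has more than $M_0^{1-\eta}s$ nonzero entries.

We need it in the following form.

**Lemma 1.** *There is an absolute constant $C_0$ such that the following problem is NP-hard for every fixed $0<\eta\le1/2$, even if $M$ must exceed a given constant. The input is a subspace $V\subset\mathbb C^{M+1}$, with coordinates $0,\dots,M$, defined by integer equations of total bit length at most $M^{C_0}$. One must distinguish:*

- *YES: some $c\in V$ has $c_0=1$ and at most $M^\eta$ other nonzero entries;*
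- *NO: every $c\in V$ with $c_0\neq0$ has at least $M^{1/2}$ nonzero entries.*

*Proof.* If $s\ge M_0^\eta$, the second case of the quoted theorem means that the kernel is zero, which is easy to decide. So assume $s<M_0^\eta$.

Replace the kernel by its least tensor power whose length $M$ exceeds both the input length and the given constant. Minimum distance is multiplicative, so it is now at most $M^\eta$ or more than $M^{1-\eta}\ge M^{1/2}$. The new equations are the old ones on every axis-parallel line, and have bit length $M^{O(1)}$.

By Cramer's rule, a vector of minimum weight can be scaled to have integer entries bounded by a computable number $B=2^{M^{O(1)}}$. Append the coordinate $c_0=\sum_{i=1}^M(B+2)^ic_i$. It is nonzero on that vector and zero on the zero vector. ∎

**Lemma 2.** *Let $F$ be a function on $G_1\times G_2$ that vanishes on $Z_1\times G_2$ and on $G_1\times Z_2$, and let $F(k_1,k_2)\neq0$. Suppose that, for $i=1,2$, every function on $G_i$ that vanishes on $Z_i$ but not at $k_i$ has at least $\sigma_i$ frequencies. Then $F$ has at least $\sigma_1\sigma_2$ frequencies.*

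*Proof.* Write $F=\sum_\chi\chi\otimes F_\chi$, where $\chi$ runs over the characters of $G_1$. Each $F_\chi$ vanishes on $Z_2$. The hypothesis, applied to $F(\cdot,k_2)$, gives at least $\sigma_1$ characters with $F_\chi(k_2)\ne0$. Each corresponding $F_\chi$ has at least $\sigma_2$ frequencies. ∎

Products of functions give the reverse inequality, so

$$
\sigma\big((Z_1\times G_2)\cup(G_1\times Z_2)\big)=\sigma(Z_1)\sigma(Z_2). \tag{2}
$$

The last tool is the local testability of tensor codes, due to Ben-Sasson and Sudan [1] and Viderman [12]. We include Viderman's argument because our factors have different lengths.

**Lemma 3.** *For $1\le j\le U$, let $W_j\subset\mathbb C^{p_j}$ be a subspace whose nonzero vectors have at least $L$ nonzero entries, where $L\le p_j\le p$. Suppose that a $p_1\times\dots\times p_U$ array lies outside the corresponding $W_j$ on exactly $b$ axis-parallel lines. Then it differs from an element of $W_1\otimes\dots\otimes W_U$ in at most $\varphi_Ub$ entries, where*

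$$
\varphi_U=(3U^2)^U\,p^2\,(p/L)^{U^2}.
$$

*Proof.* An array belongs to the tensor product exactly when $b=0$. A nonzero element of a product of $j$ of the spaces has at least $L^j$ nonzero entries. For $U\le2$ and $b\ge1$, use the zero array.

Let $U\ge3$. On each axis-parallel hyperplane $\Pi$, choose by induction a nearby element $c_\Pi$ of the product of the $U-1$ relevant spaces. Call a point *bad* if the array differs there from some $c_\Pi$. There are at most $E=U\varphi_{U-1}b$ bad points. Call a hyperplane *heavy* if it contains at least $L^{U-1}/2$ bad points. At most $2UE/L^{U-1}$ hyperplanes are heavy.

Suppose that $c_\Pi$ and $c_{\Pi'}$ differ somewhere on $\Pi\cap\Pi'$. They then differ at $L$ points of a line in a third direction. Let $\Pi''$ be the hyperplane transverse to this line through one of these points. Then $c_{\Pi''}$ differs from $c_\Pi$ on $\Pi\cap\Pi''$, or from $c_{\Pi'}$ on $\Pi'\cap\Pi''$. It does so at $L^{U-2}$ points or more, all of them bad. The $L$ hyperplanes $\Pi''$ are disjoint, so $\Pi$ or $\Pi'$ is heavy.

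Delete all heavy hyperplanes. On the remaining box, the arrays $c_\Pi$ agree and define an element of the product of the restricted spaces. Extend it to an element of $W_1\otimes\dots\otimes W_U$. This element differs from the given array in at most $E+2UE(p/L)^{U-1}\le\varphi_Ub$ entries. ∎

## 3 Hardness of Approximating the Rank of the Optimal Matrix

We begin with the last step of the reduction, since it shows what the other steps must produce.

**Lemma 4.** *Let $Z\subset G\setminus\{0\}$ be a union of cylinders of modulus at most $Q$. Let $R$ be a positive integer and put $n=(4Q+1)R$. Prescribe $x_1=1$, and prescribe $x_{1+4j}=0$ whenever $0<1+4j<n$ and $j\bmod|G|\in Z$. Then*

$$
\min\{\sigma(Z),R\}\le v_{\mathbb C}\le v\le v_+\le8\sigma(Z).
$$

*Proof. Upper bound.* Let $f$ attain $\sigma(Z)$, with $f(0)=1$, and regard it as a periodic function on $\mathbb Z$. Put $g(k)=\operatorname{Re}f((k-1)/4)$ for $k\equiv1\pmod4$, and $g(k)=0$ otherwise.

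The sum $\frac14\sum_{\zeta^4=z}\zeta^{k-1}$ equals $z^{(k-1)/4}$ for $k\equiv1\pmod 4$ and is zero otherwise. Therefore

$$
g(k)+g(-k)=\sum_{\zeta\in Y}b_\zeta\zeta^k,
$$

where $Y$ is a set of at most $8\sigma(Z)$ roots of unity, closed under inversion and negation. The left side is real, even, and zero at even $k$. Hence $b_\zeta$ is real and $b_\zeta=b_{1/\zeta}=-b_{-\zeta}$. Define

$$
x_k=\sum_{\zeta\in Y}\big(b_\zeta+|b_\zeta|\big)\zeta^k. \tag{3}
$$

This sequence is real and even. The terms $|b_\zeta|\zeta^k$ cancel for odd $k$, so $x_k=g(k)$ for $k\equiv1\pmod4$. The weights in (3) are nonnegative. Thus $T(x)$ is a positive semidefinite completion of rank at most $|Y|$.

*Lower bound.* Let $(x_{j-i})$ be a complex completion of rank $r<R$. Its first $r+1$ rows are dependent. So there are $0\le\alpha\le\beta\le r$ and coefficients with $a_\alpha a_\beta\ne0$ such that

$$
\sum_{i=\alpha}^{\beta}a_ix_{j-i}=0\qquad(0\le j<n).
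$$

For $0\le k\le n-1-r$, and in particular for $0\le k\le4QR$, it follows that $x_k$ agrees with an exponential polynomial

$$
y(k)=\sum_zP_z(k)z^k,\qquad z\neq0,\qquad\sum_z(1+\deg P_z)\le r.
$$

Let $j_0+q\mathbb Z$, with $0\le j_0<q\le Q$, be one of the cylinders. The sequence $i\mapsto y(1+4j_0+4qi)$ satisfies a recurrence of order at most $r$ with nonzero extreme coefficients. It vanishes for $0\le i<r$, and hence for all $i$. Thus $y(1+4j)=0$ whenever $j\bmod|G|\in Z$.

Group the bases $z^4$ according to their $|G|$-th powers, and choose a representative $\lambda$ of each group. This gives

$$
y(1+4j)=\sum_{\lambda,e}\lambda^jj^ef_{\lambda,e}(j),
$$

where each $f_{\lambda,e}$ is a function on $G$ with at most $r$ frequencies. The functions $\lambda^jj^e$ are linearly independent on each residue class modulo $|G|$. So every $f_{\lambda,e}$ vanishes on $Z$. Since $y(1)=1$, some $f_{\lambda,0}$ is nonzero at $0$. Hence $\sigma(Z)\le r$. ∎

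It remains to construct $Z$ with a large gap in $\sigma(Z)$. Eliminating the components of a system will cost a power of their number. We therefore first raise the gap of Lemma 1 to the power $t$ while keeping the number of components almost unchanged.

**Lemma 5.** *Let $V$ be as in Lemma 1, and let $t,K\ge1$. On the product of any $2tMK$ groups of distinct odd prime orders, one can construct a simple system of width at most $2$ with at most $t(K^2+1)^tM^{C_1}$ components and relations, where $C_1$ is absolute. The system is*

- *$\big(M^\eta(K+1)^2\big)^t$-cheap in the YES case;*
- *$\min\big\{2^K,\ (M^{1/2}/(K^2+1))^t\big\}$-costly in the NO case.*

*Proof.* Name the coordinates $k_{lij}$ and $k'_{lij}$, where $1\le l\le t$, $1\le i\le M$ and $1\le j\le K$. We call $l$ the *level*. Let $\mathcal J=\{0\}\cup\{1,\dots,K\}^2$. The main components are $F_J$ for $J\in\mathcal J^t$, and $f_0=F_{(0,\dots,0)}$.

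Fix a level $l$ and all indices of $J$ except the $l$-th. Denote the resulting components by $F_0$ and $F_{jj'}$. For each such choice, introduce new components $c_0,\dots,c_M$ and $z_{ijj'}$, and impose

$$
\begin{aligned}
&(c_0,\dots,c_M)\in V,\quad F_0=c_0,\quad F_{jj'}=\textstyle\sum_{i=1}^Mz_{ijj'}&&\text{everywhere},\\
&z_{ijj'}=0&&\text{where }k_{lij}=0\text{ or }k'_{lij'}=0,\\
&z_{ijj'}=c_i&&\text{where }k_{lij}=k'_{lij'}=1.
\end{aligned}\tag{4}
$$

Then make the system simple. The stated counts follow.

*YES case.* Let $c^*$ be the sparse vector. On $\mathbb Z_p$, the function $(\omega^k-1)/(\omega-1)$ with $\omega=e^{2\pi\sqrt{-1}/p}$ has two frequencies and takes the values $0,1$ at $0,1$. Let $y_{lij}$ and $y'_{lij}$ be this function of $k_{lij}$ and $k'_{lij}$. Put

$$
\phi^l_0=1,\qquad\phi^l_{jj'}=\sum_{i=1}^Mc_i^*y_{lij}y'_{lij'},\qquad F_J=\prod_l\phi^l_{J_l}.
$$

In (4), take $c_i=c_i^*\prod_{l'\ne l}\phi^{l'}_{J_{l'}}$ and $z_{ijj'}=c_iy_{lij}y'_{lij'}$. This is a solution with $f_0\equiv1$. Each level contributes at most $M^\eta(K+1)^2$ characters, so its size is as claimed.

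*NO case.* Consider a solution with $f_0(0)\ne0$ whose set $X$ of frequencies has $|X|<2^K$.

Fix $l$ and $i$, and consider the subgroup on which only $k_{li1},\dots,k_{liK}$ may be nonzero. By Lemma 2, a function on this subgroup that vanishes on all $K$ sets $\{k_{lij}=1\}$, but not at $0$, has at least $2^K$ frequencies. On the span of the restrictions of $X$, evaluation at $0$ is therefore a combination of evaluations on these sets. In other words, there are measures $\Lambda_{lij}$ on this subgroup, supported on $\{k_{lij}=1\}$, with

$$
\sum_j\Lambda_{lij}(\chi)=1\qquad(\chi\in X).
$$

Choose measures $\Lambda'_{lij}$ for the primed coordinates in the same way.

For a family $(F_0,F_{jj'})$ of functions of the level-$l$ coordinates, define a matrix $B^lF$ with indices $0,\dots,M$ by

$$
(B^lF)_{00}=F_0(0),\qquad (B^lF)_{ii'}=\sum_{j,j'}(\Lambda_{lij}\otimes\Lambda'_{li'j'})(F_{jj'})\quad(i,i'\ge1).
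$$

The other entries of row $0$ and column $0$ are zero.

Suppose that the family is part of a solution of (4) whose frequencies are restrictions of elements of $X$. On the support of $\Lambda_{lij}\otimes\Lambda'_{li'j'}$, relations (4) give $F_{jj'}=0$ if $i\ne i'$, and $F_{jj'}=c_i$ if $i=i'$. Consequently

$$
B^lF=\operatorname{diag}\big(c_0(0),\dots,c_M(0)\big),\qquad \big(c_0(0),\dots,c_M(0)\big)\in V. \tag{5}
$$

Now form $A=(B^1\otimes\dots\otimes B^t)F$, with rows and columns indexed by $\{0,\dots,M\}^t$. Fix the row and column indices at all levels other than $l$. Applying the corresponding functionals to all components in (4) preserves those relations, so (5) applies. It follows that $A$ is diagonal, and that its diagonal is an array all of whose axis-parallel lines lie in $V$.

The corner entry of this array is $f_0(0)\ne0$. The line through the corner in the first direction has at least $M^{1/2}$ nonzero entries. Each of them is the corner of a slice with the same properties. By induction, $\operatorname{rank}A\ge M^{t/2}$.

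On the other hand, one character in one component $F_J$ contributes a matrix of rank at most one to $A$. Therefore $\operatorname{rank}A\le(K^2+1)^t|X|$, which proves the claim. ∎

To reduce the number of components, we store all of them in a single function, at addresses given by blocks of residues. We use several copies of this function. The next lemma allows us to recover a component from the copies without creating too many frequencies.

**Lemma 6.** *Let $H=\mathbb Z_{p_1}\times\dots\times\mathbb Z_{p_U}$, where $L\le p_j\le p$. Let $A_j\subset\mathbb Z_{p_j}$ consist of $L$ consecutive residues. Suppose that $g_1,\dots,g_U:H\to\mathbb C$ have at most $b$ frequencies each, and that $g_j=g_{j'}$ wherever $h_j\in A_j$ and $h_{j'}\in A_{j'}$. Then some function with at most $U\varphi_Ub$ frequencies agrees with $g_j$ on $\{h_j\in A_j\}$ for every $j$.*

*Proof.* Let $g$ equal $g_j$ on each set $\{h_j\in A_j\}$, and zero elsewhere. Let $W_j$ be the space of Fourier coefficient vectors of functions on $\mathbb Z_{p_j}$ that vanish on $A_j$. By the Vandermonde determinant, its nonzero vectors have more than $L$ nonzero entries.

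Every line in direction $j$ of the Fourier array of $g-g_j$ lies in $W_j$. So at most $b$ lines in direction $j$ of the Fourier array of $g$ lie outside $W_j$. By Lemma 3, this array is within $U\varphi_Ub$ entries of an element of $W_1\otimes\dots\otimes W_U$. That element represents a function vanishing on every set $\{h_j\in A_j\}$. Subtract it from $g$. ∎

**Lemma 7.** *Let $\mathcal S$ be a simple system on $G$ with $D$ components and width at most $w$. Let $U$ be a multiple of $3$, let $P\ge D$, and put $L=\lfloor P/D\rfloor$. Define $\varphi_U$ with $p=2P$, and assume*

$$
4U\varphi_UR\le L^{U/3}. \tag{6}
$$

*Using $U$ further primes in $[P,2P]$, one can construct a simple system $\mathcal S'$ with $U+1$ components and width at most $w+3$. If $\mathcal S$ is $r$-cheap, then $\mathcal S'$ is $2UPr$-cheap. If $\mathcal S$ is $R$-costly, then so is $\mathcal S'$.*

*Proof.* Let $H$ be the product of the new coordinates $h_1,\dots,h_U$. For $0\le\alpha<D$, put $A_\alpha=\{\alpha L,\dots,\alpha L+L-1\}$. The system $\mathcal S'$ has components $g_0,\dots,g_U$ on $H\times G$, and the following relations.

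1. For $1\le j<j'\le U$ and every $\alpha$, require $g_j=g_{j'}$ where $h_j,h_{j'}\in A_\alpha$.
2. For $1\le j\le U$, require $g_0=g_j$ where $h_j\in A_0$.
3. Write each relation of $\mathcal S$ as $\epsilon_1f_\alpha+\epsilon_2f_\beta+\epsilon_3f_\gamma=0$ on $\Gamma$, with $\epsilon_1,\epsilon_2,\epsilon_3\in\{0,\pm1\}$. For $1\le i\le U/3$, require
$$
\epsilon_1g_{3i-2}+\epsilon_2g_{3i-1}+\epsilon_3g_{3i}=0
$$
where $(h_{3i-2},h_{3i-1},h_{3i})\in A_\alpha\times A_\beta\times A_\gamma$ and $k\in\Gamma$.

Each of these sets is a union of at most $L^3$ cylinders of width at most $w+3$.

Given a solution of $\mathcal S$, put $g_0=f_0$. For $j\ge1$, put $g_j(h,k)=f_\alpha(k)$ if $h_j\in A_\alpha$, and $g_j(h,k)=0$ if $h_j$ is in no block. This proves the assertion about cheapness.

Conversely, take a solution of $\mathcal S'$ with $g_0(0,0)\ne0$ and with a set $X$ of fewer than $R$ frequencies. Fix $\alpha$, expand the $g_j$ in characters of $G$, and apply Lemma 6 to the coefficients of each character separately. We obtain a function $\tilde f_\alpha$ on $H\times G$ that agrees with $g_j$ wherever $h_j\in A_\alpha$. It has at most $U\varphi_U|X|$ frequencies, and their restrictions to $G$ are restrictions of elements of $X$.

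A nonzero function of three coordinates that vanishes on a product of three blocks has more than $L$ frequencies. Indeed, otherwise at most $L$ characters occur in each coordinate, and evaluation on the product is a Kronecker product of three injective Vandermonde matrices. By Lemma 2, a nonzero function on $H$ that vanishes on such a product in each of the $U/3$ triples has more than $L^{U/3}$ frequencies.

For $k\in\Gamma$, the function $(\epsilon_1\tilde f_\alpha+\epsilon_2\tilde f_\beta+\epsilon_3\tilde f_\gamma)(\cdot,k)$ vanishes on these products. By (6), it is zero. The same argument gives $g_0=\tilde f_0$. Hence $f_\alpha=\tilde f_\alpha(0,\cdot)$ is a solution of $\mathcal S$ of size less than $R$, with $f_0(0)\ne0$. ∎

We now pass from a bounded number of components to one. The idea is to regard the components as the coefficients of a linear form. A function with few frequencies need not be linear in the auxiliary variables, but we show that it yields a polynomial of low degree. Independent copies of the system then control all the derivatives that we need.

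**Lemma 8.** *Let $\mathcal S_1,\dots,\mathcal S_N$ be simple systems with $D$ components and width at most $w$, on groups $G_1,\dots,G_N$ with no primes in common. Put $S=3N^2+1$ and $T=2SND$, and assume*

$$
2^TR\le P^N. \tag{7}
$$

*Using at most $T$ further primes in $[P,2P]$, one can construct a union $Z$ of cylinders of width at most $T+Nw$, with $0\notin Z$, such that:*

- *$\sigma(Z)\le2PTr$ if every $\mathcal S_j$ is $r$-cheap;*
- *$\sigma(Z)\ge R$ if every $\mathcal S_j$ is $R$-costly.*

*Proof.* Append the negatives of all components. Each system then has $2D$ components, and we may write all relations with nonnegative coefficients of sum at most $3$. Also add the trivial relation $(0,G_j)$ to $\mathcal S_j$.

Introduce *counters* $\xi_0$ and $\xi_{ji}$, for $1\le j\le N$ and $1\le i<2D$. Give each counter $S$ new coordinates, and let $H$ be the product of all of them. For $h\in H$, the value of a counter is the number of its coordinates that are nonzero. Write $\xi(h)$ for the vector of these values.

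Let $e_0$ and $e_{ji}$ be the unit vectors of the counter space. For a coefficient vector $a$ of $\mathcal S_j$, put $a^{[j]}=a_0e_0+\sum_{i\ge1}a_ie_{ji}$. Let $Z\subset H\times G_1\times\dots\times G_N$ consist of the points satisfying

$$
\xi(h)=e_0+\sum_{j=1}^N\tau_ja_j^{[j]},\qquad k_j\in\Gamma_j\quad(1\le j\le N), \tag{8}
$$

for some relations $(a_j,\Gamma_j)$ of $\mathcal S_j$ and some $\tau_j\in\{0,\dots,N\}$. All entries of the vector in (8) lie between $0$ and $S$. Since $\xi_0\ge1$ on $Z$, we have $0\notin Z$. Fixing all coordinates of $H$ expresses $Z$ as a union of cylinders of the stated width.

Suppose that each $\mathcal S_j$ has a solution $f^j$ of size at most $r$ with $f_0^j\equiv1$. Put

$$
F(h,k)=\xi_0(h)-1+\sum_{j}\sum_{i\ge1}\xi_{ji}(h)f^j_i(k_j).
$$

At a point satisfying (8), this equals $\sum_j\tau_j\langle a_j,f^j(k_j)\rangle=0$. Also $F(0,0)=-1$. Each coordinate of $H$ contributes at most $2Pr$ frequencies, which proves the first assertion.

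Now suppose that every $\mathcal S_j$ is $R$-costly. Let $F$ vanish on $Z$ and have a set $X$ of fewer than $R$ frequencies. We must show that $F(0,0)=0$.

*Reduction to low degree.* For each coordinate $\mathbb Z_p$ of $H$, choose a character $\theta_p$ independently and uniformly. A given $\chi\in X$ has $\chi_p=\theta_p$ in at least $N$ coordinates with probability at most $2^TP^{-N}$. By (7), we can fix the $\theta_p$ so that this happens for no $\chi\in X$. Define

$$
\nu_{p,0}=\delta_0,\qquad\nu_{p,1}=\delta_0-\sum_{h\in\mathbb Z_p}\overline{\theta_p(h)}\,\delta_h.
$$

The measure $\nu_{p,1}$ has no mass at $0$. For $b\in\{0,1\}$, we have $\nu_{p,b}(\chi_p)=1-pb$ if $\chi_p=\theta_p$, and $\nu_{p,b}(\chi_p)=1$ otherwise. For a bit vector $b=(b_p)$, it follows that

$$
\Phi(b,k)=\Big(\bigotimes_p\nu_{p,b_p}\Big)F(\cdot,k)
$$

is a multilinear polynomial in $b$ of degree less than $N$. The measure is supported on points $h$ whose pattern of nonzero coordinates is $b$.

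Average $\Phi(b,k)$ over all $b$ with given counter values $\xi$. A monomial with $i_u$ variables from counter $u$ has average $\prod_u\binom{\xi_u}{i_u}/\binom{S}{i_u}$. The result is therefore a polynomial $\Psi(\xi;k)$ of degree less than $N$ in $\xi$. Its coefficients are linear combinations of the functions $F(h,\cdot)$, and

$$
\Psi(0;k)=F(0,k).
$$

Moreover, $\Psi$ vanishes under the conditions (8). Its degree is less than $N$, so it vanishes there for all real $\tau_1,\dots,\tau_N$.

*Vanishing of derivatives.* Write $\partial_0$ and $\partial_{ji}$ for derivatives in the counters. We claim that, for $0\le l\le N$,

$$
\partial_0^{\,l}\Psi\Big(e_0+\sum_{j>l}\tau_ja_j^{[j]};\ 0,\dots,0,k_{l+1},\dots,k_N\Big)=0 \tag{9}
$$

for all relations $(a_j,\Gamma_j)$, all $k_j\in\Gamma_j$ and all real $\tau_j$ with $j>l$. The case $l=0$ was just proved.

Assume (9) for some $l<N$, and fix the choices for $j>l+1$. At $\tau_{l+1}=0$, consider the following functions of $k_{l+1}\in G_{l+1}$:

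$$
f_0=\partial_0^{\,l+1}\Psi,\qquad f_i=\partial_{l+1,i}\,\partial_0^{\,l}\Psi\quad(i\ge1).
$$

Differentiating (9) in $\tau_{l+1}$ shows that they satisfy every relation of $\mathcal S_{l+1}$. Their frequencies are restrictions of elements of $X$, so this solution has size less than $R$. Costliness gives $f_0(0)=0$, which is (9) for $l+1$.

Taking the trivial relations in (9) gives $\partial_0^{\,l}\Psi(e_0;0)=0$ for $0\le l\le N$. Hence the polynomial $s\mapsto\Psi(se_0;0)$ is zero. In particular, $F(0,0)=\Psi(0;0)=0$. ∎

We can now state and prove the main result.

**Theorem 1.** *Fix $0<\varepsilon<1/2$. Given an instance of (1), it is NP-hard, under deterministic polynomial-time many-one reductions, to distinguish*

$$
v_+\le n^\varepsilon\qquad\text{from}\qquad v_{\mathbb C}\ge n^{1-\varepsilon}.
$$

*This remains true when $d_1=1$ and all other observed values are $0$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Put

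$$
\eta=\varepsilon/20,\qquad U=12/\eta,\qquad N=2/\eta,\qquad C=C_1+1.
$$

Fix a multiple $t$ of $3$ with $\eta t\ge6CU^2$. Take an instance of Lemma 1 with $M$ sufficiently large in terms of $\varepsilon$, and put

$$
K=\lceil t\log_2M\rceil,\qquad R=M^{t/3},\qquad P=\lceil R^\eta\rceil.
$$

We shall repeat the constructions a constant number of times, always with fresh primes. For Lemma 5 we use odd primes below $M^2<P$. For Lemmas 7 and 8 we use primes in $[P,2P]$. There are enough primes in both ranges when $M$ is large.

Lemma 5 gives a simple system of width at most $2$ with $D\le M^C$ components. It is $R^{6\eta}$-cheap in the YES case and $R$-costly in the NO case.

Next apply Lemma 7. The choice of $t$ gives $D^{U^2}\le R^{\eta/2}$. Hence $L\ge R^{\eta/2}$ and $2P/L\le4D$, and so

$$
4U\varphi_UR=O\big(R^{1+5\eta/2}\big),\qquad L^{U/3}\ge R^2.
$$

Thus (6) holds for large $M$. We obtain a simple system of width at most $5$ with $U+1$ components. It is $R^{8\eta}$-cheap in the YES case and $R$-costly in the NO case.

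Apply Lemma 8 to $N$ copies of this system. The number $T$ depends only on $\varepsilon$, and $P^N\ge R^2$, so (7) holds. We obtain a set $Z_0$ with $\sigma(Z_0)\le R^{10\eta}$ in the YES case and $\sigma(Z_0)\ge R$ in the NO case. Its cylinders have modulus at most $Q=(2P)^{T+5N}$. Choose a constant $\gamma$, depending only on $\varepsilon$, such that $4Q+1\le R^\gamma$.

Put $u=\lceil\gamma/\varepsilon\rceil$. Construct $u$ copies of $Z_0$ on disjoint sets of primes. In the product of their groups, let $Z$ be the set of points with at least one of their $u$ projections in the corresponding copy. This step does not increase the moduli. By (2),

$$
\sigma(Z)\le R^{10\eta u}\quad\text{in the YES case},\qquad\sigma(Z)\ge R^u\quad\text{in the NO case}.
$$

Finally, apply Lemma 4 with $R^u$ in place of $R$. Then $R^u\le n\le R^{u+\gamma}$. In the YES case,

$$
v_+\le8R^{10\eta u}\le8n^{\varepsilon/2}\le n^\varepsilon.
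$$

In the NO case,

$$
v_{\mathbb C}\ge R^u\ge R^{(u+\gamma)(1-\varepsilon)}\ge n^{1-\varepsilon}.
$$

The numbers $t,U,N,T,u$ are constants. So every list of relations or cylinders has polynomial length and is produced in polynomial time. The Chinese remainder theorem converts each cylinder into its observed positions below $n$. The full product group is never enumerated. ∎

**Corollary 1.** *Unless P = NP, none of the following can be approximated in polynomial time within a factor $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$:*

1. *each of $v$, $v_+$ and $v_{\mathbb C}$;*
2. *the least rank of an $n\times n$ Hankel matrix with some antidiagonals prescribed;*
3. *the least order of a linear recurrence consistent with a partially specified real sequence of length $2n-1$;*
4. *the least number of atoms of a positive measure on the unit circle with prescribed Fourier coefficients at $k\in\Omega\subset\{0,\dots,n-1\}$.*

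*Proof.* Use the data $x_k=x_{-k}=d_k$ from Theorem 1. For item 2, reverse the order of the rows. In the YES case, (3) gives a feasible object of rank, order or support size at most $n^\varepsilon$ for every problem in the list. Conversely, a feasible object of rank, order or support size $r$ gives a complex Toeplitz completion of rank at most $r$. The gap is $n^{1-2\varepsilon}$, and $\varepsilon$ is arbitrary. ∎

## 4 Conclusion

The bound of [13] estimates the optimal rank in (1) within a factor $2m$ without examining the data. Since $m\le n$, Corollary 1 shows that no polynomial-time method achieves a factor $m^{1-\varepsilon}$ unless P = NP. The exponent of the approximation ratio is therefore exactly $1$. This remains so if the low-rank completion is promised to be positive semidefinite and the algorithm may use arbitrary complex Toeplitz completions. An efficient method that locates the rank more closely must rely on further assumptions about the signal or the sampling pattern.

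Our result concerns the worst case. It does not settle the observation in [13] that random linear constraints appear to require rank $m$. The completions in (3) generally have irrational entries, and our argument uses exact equalities. It would be interesting to prove the same hardness over $\mathbb Q$, over finite fields, and for noisy observations.
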